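# The Cost of Time Sharing in Energy Harvesting Interference Networks With Startup Power Consumption

Claude

*Autonomous unpublished manuscript*

***Abstract*— This paper studies the globally optimal sum-rate of a static multicarrier Gaussian interference channel whose transmitters harvest energy at constant mean rates and spend energy to radiate, to stay on, and to start up. Interference is treated as noise, and batteries and peak powers are unlimited. We show that the gap between the optimum over $N$ slots and the time-sharing bound is governed by an integer $\kappa$, the depth of the network. The gap is $O(\log N)$ if $\kappa=\infty$ and $O(N^{1/(2\kappa+1)})$ otherwise. The latter order is exact under a second-order nondegeneracy condition, and every exponent $1/3,1/5,1/7,\ldots$ occurs. Without that condition, for every channel and almost every vector of harvesting rates, the gap is either $O(\log N)$ or $\Theta(N^{1/3})$. For bounded arrivals that are independent over time, an online policy in which each node observes only its own harvest comes within $O(N^{1/6}\sqrt{\log N})$ of the expected centralized offline optimum. For identical single-carrier nodes under sufficiently strong interference, we find the exact leading term of the gap on both sides of a phase transition.**

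***Index Terms*— Energy harvesting, Gaussian interference channel, startup power consumption, time sharing, online power allocation, sum-rate maximization.**

## I. Introduction

Energy harvesting nodes radiate so little power that their circuits account for much of their energy budget. This favors bursty transmission, and interference adds a reason for the nodes to take turns. Taking turns is costly, however. Short turns waste energy in startups. Long turns require stored energy, which must be saved at the beginning of the transmission and spent before its end.

The standard treatment of interference ignores this conflict. In spectrum management, time sharing convexifies the sum-rate and closes the duality gap [2], [3]. The same argument gives the optimal offline policy for two harvesting users without circuit costs [4]. The cost of being on has been studied for single harvesting links [5]–[7] and for interference channels with average power constraints [8]. Online guarantees for single links are given in [9], [10]. None of these models charges for switching.

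Gregori, Payaró, and Palomar [1] formulated the problem with interference, energy causality, and startup consumption together. They proposed a distributed offline algorithm that seeks stationary solutions, intended also as a benchmark for online policies. The global optimum for more than one link remained unknown, as did the loss from operating online or without signalling. In optimal control, upper bounds on the effect of a small switching penalty are known under controllability assumptions [11], but they do not determine the loss in this problem.

We address these questions for static channels and constant mean harvesting rates. The contributions are:

- Bounding the gap to the time-sharing bound for any number of nodes and subcarriers in terms of a *depth* that does not depend on the horizon, with a matching converse for nondegenerate networks of finite depth.
- Proving that, for almost all harvesting rates, the gap is either $O(\log N)$ or $\Theta(N^{1/3})$, with no nondegeneracy assumption.
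- Constructing, for bounded arrivals independent over time, an online power control policy without signalling. Whenever the gap grows polynomially, it has the same leading term as the centralized offline optimum.
- Computing the leading term for identical single-carrier nodes under strong interference, away from the critical load.

Section II formulates the problem and Section III defines the depth. Sections IV and V treat constant and random arrivals. Section VI particularizes to strong interference, and Section VII concludes.

*Notation:* $|\cdot|$ is the $\ell^1$ norm, $x^\pm=\max\{\pm x,0\}$, and $\succeq$ is componentwise. We write $[T]=\{1,\ldots,T\}$, and $\mathbb R^J$ is the set of vectors in $\mathbb R^T$ that vanish outside $J$. Logarithms are natural. The positive constants $c,C$ may change from line to line. They depend on the network and on the bound on the arrivals, but not on $N$.

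## II. System Model and Problem Formulation

There are $T$ transmitter-receiver pairs, $K$ subcarriers, and $N\ge2$ slots of unit length. Noise powers are normalized to one. A power vector $\mathbf p=(\mathbf p_t)_{t=1}^T\in\mathbb R_+^{TK}$ yields the sum-rate $r(\mathbf p)=\sum_t r_t(\mathbf p)$, where

$$r_t(\mathbf p)=\sum_{k=1}^K\log\Big(1+\frac{h_{tt}(k)p_t(k)}{1+\sum_{t'\ne t}h_{t't}(k)p_{t'}(k)}\Big).$$

The gains are nonnegative, and each node has at least one positive direct gain.

We use the consumption model with startup cost of [1, Eq. (5)]. Let $\mathcal H(0)=0$ and $\mathcal H(x)=1$ for $x>0$, and let $\alpha_t,\gamma_t>0$ and $\beta_t\ge0$. The running consumption of node $t$ is

$$c_t(\mathbf p)=|\mathbf p_t|+\underbrace{\alpha_t\mathcal H(|\mathbf p_t|)+\beta_t\sum_k\mathcal H(p_t(k))}_{\text{circuit consumption}}.$$

A *schedule* is a sequence $\mathbf P=(\mathbf p^1,\ldots,\mathbf p^N)$, with $\mathbf p^0=\mathbf 0$. Its startup consumption in slot $n$ is

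$$u_t(n)=\gamma_t\big(1-\mathcal H(|\mathbf p_t^{n-1}|)\big)\mathcal H(|\mathbf p_t^n|).$$

Given energy arrivals $\mathbf a(n)\in\mathbb R_+^T$, the battery levels are

$$\mathbf B(n)=\sum_{i\le n}\big(\mathbf a(i)-\mathbf c(\mathbf p^i)-\mathbf u(i)\big).$$

The *deficit* is $\rho(\mathbf P,\mathbf a)=\max_{t,n}B_t(n)^-$. A schedule is *feasible* if its deficit is zero. Let $\mathrm{OPT}_N(\mathbf a)$ be the supremum of $\sum_n r(\mathbf p^n)$ over feasible schedules.

The time-sharing bound is

$$R(\boldsymbol\mu)=\sup\Big\{\sum_i\theta_i r(\mathbf q^i):\ \sum_i\theta_i\mathbf c(\mathbf q^i)\preceq\boldsymbol\mu\Big\},$$

where the supremum is over finite probability mixtures of power vectors. It is finite, concave, and nondecreasing on $\mathbb R_+^T$. For constant arrivals $\mathbf a(n)=\boldsymbol\mu\succ\mathbf 0$, we study the gap

$$\Delta_N=NR(\boldsymbol\mu)-\mathrm{OPT}_N(\boldsymbol\mu)\ge0.$$

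## III. Modes and Depth of a Network

### A. Prices and Modes

Let $\boldsymbol\lambda$, the *price vector*, be a supergradient of $R$ at $\boldsymbol\mu$. Define the *pattern*, *drift*, and *slack* of $\mathbf p$ by

$$S(\mathbf p)=\{t:\mathbf p_t\ne\mathbf 0\},\qquad \mathbf d(\mathbf p)=\boldsymbol\mu-\mathbf c(\mathbf p),\qquad \sigma(\mathbf p)=R(\boldsymbol\mu)-r(\mathbf p)-\boldsymbol\lambda\cdot\mathbf d(\mathbf p).$$

The *loss* of a schedule is

$$\begin{aligned}\mathcal L(\mathbf P,\mathbf a)&=\sum_n\sigma(\mathbf p^n)+\boldsymbol\lambda\cdot\sum_n\mathbf u(n)+\boldsymbol\lambda\cdot\mathbf B(N)\\&=NR(\boldsymbol\mu)+\boldsymbol\lambda\cdot\sum_n(\mathbf a(n)-\boldsymbol\mu)-\sum_n r(\mathbf p^n).\end{aligned}\tag{1}$$

Thus $\Delta_N$ is the infimum of $\mathcal L(\mathbf P,\boldsymbol\mu)$ over feasible schedules.

A *mode* is a power vector with zero slack. For $S,J\subseteq[T]$, let

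$$\mathcal D_S=\operatorname{conv}\{\mathbf d(\mathbf q):\mathbf q\text{ is a mode},\ S(\mathbf q)=S\},\qquad \mathcal D(J)=\operatorname{conv}\bigcup_S(\mathcal D_S\cap\mathbb R^J).$$

The drifts in $\mathcal D_S$ can be sustained without slack and without startups.

*Lemma 1: (a) We have $\boldsymbol\lambda\succ\mathbf 0$, $\sigma\ge0$, and $\sigma(\mathbf p)\ge c|\mathbf p|-C$.*

*(b) For each $\epsilon>0$ there is $C_\epsilon$ such that every $\mathbf p$ either satisfies $1+|\mathbf p|\le C_\epsilon\sigma(\mathbf p)$ or is within $\epsilon$ of a mode with the same pattern and circuit consumptions.*

*(c) The sets $\mathcal D_S$ are compact, $\mathbf 0\in\mathcal D([T])$, and $\boldsymbol\lambda$ is unique.*

*Proof:* See Appendix A. ∎

The network is *nondegenerate* if it has finitely many modes and $\sigma(\mathbf p)\ge c|\mathbf p-\mathbf q|^2$ near each mode $\mathbf q$.

### B. The Depth

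Set $J_0=[T]$. As long as $\mathbf 0\in\mathcal D(J_i)$, define

$$J_{i+1}=\bigcup\{\operatorname{supp}\mathbf v:\ \mathbf v\succeq\mathbf 0,\ \mathbf v\in\mathcal D(J_i),\ -\mathbf v\in\mathcal D(J_i)\}\subseteq J_i.$$

The *depth* $\kappa$ is the first $i$ with $\mathbf 0\notin\mathcal D(J_i)$, and $\kappa=\infty$ if there is none. Lemma 1 gives $\kappa\ge1$. If $J_{i+1}=J_i$ then $\kappa=\infty$, so a finite depth is at most $T$.

The nodes in $J_1$ are those that can be charged, and later discharged, at zero slack and without draining other nodes. For the nodes in $J_2$, this is possible using only patterns in which the batteries outside $J_1$ can be held constant. The later sets repeat this restriction. The recursion resembles facial reduction, whose length controls error bounds in conic optimization [12].

## IV. The Optimal Sum-Rate With Constant Arrivals

*Theorem 1: (a) For every network and every $\boldsymbol\mu\succ\mathbf 0$, we have $\Delta_N=O(N^{1/(2\kappa+1)})$ if $\kappa<\infty$, and $\Delta_N=O(\log N)$ if $\kappa=\infty$.*

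*(b) If the network is nondegenerate and $\kappa<\infty$, then $\Delta_N=\Theta(N^{1/(2\kappa+1)})$.*

*(c) Fix any gains and consumption constants. For all $\boldsymbol\mu\succ\mathbf 0$ outside a closed Lebesgue-null set, either $\kappa=\infty$, or $\kappa=1$ and $\Delta_N=\Theta(N^{1/3})$.*

*(d) Every integer $\kappa\ge1$ is the depth of a nondegenerate network with $3\kappa-1$ nodes.*

*Proof:* See Appendices C–F. ∎

The exponent has the following interpretation. A loss budget $\Delta$ buys about $\Delta$ startups. It also buys a reserve of about $\sqrt{N\Delta}$, because small power changes have a quadratic cost. At each level, $\Delta$ turns supported by the current reserve build a reserve $\Delta$ times larger at the next set of nodes. The last level must fill the horizon, so $\Delta^\kappa\sqrt{N\Delta}\approx N$.

The achievability proofs rest on two ways of repairing a schedule. The first adapts it to different arrivals without changing any on/off decision.

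*Lemma 2: There is $\delta>0$ with the following property. Let all entries of $\mathbf a(n)$ and $\mathbf a'(n)$ be within $\delta$ of those of $\boldsymbol\mu$. Suppose that $\Delta\ge0$, $Q\ge1$, and*

$$\mathcal L(\mathbf P,\mathbf a)\le\Delta,\qquad\rho(\mathbf P,\mathbf a)\le Q,\qquad\sum_n|\mathbf a'(n)-\mathbf a(n)|^2\le Q.$$

*Put $Z=\sqrt{\Delta Q}+Q$. Then one can construct $\mathbf P'$ with $\mathcal L(\mathbf P',\mathbf a')\le\Delta+CZ$ and $\rho(\mathbf P',\mathbf a')\le CZ$. If $\rho(\mathbf P,\mathbf a)=0$, the power of node $t$ in slot $n$ of $\mathbf P'$ depends on $\mathbf a'$ only through $a'_t(1),\ldots,a'_t(n)$.*

*Lemma 3: For bounded arrivals, a schedule with deficit $\rho$ can be made feasible at an additional loss of at most $C(\rho+\log N)$. Each node does so causally, using only its own arrivals and intended powers.*

*Proof of Lemmas 2 and 3:* See Appendix B. ∎

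## V. Online Power Allocation Without Signalling

Let the arrivals $E_t(n)$ now be random, nonnegative, and uniformly bounded, with mean $\mu_t$. For each $t$ they are independent over $n$. The dependence among nodes is arbitrary.

A policy is *local* if it is always feasible and the power of node $t$ in slot $n$ depends on the arrivals only through $E_t(1),\ldots,E_t(n)$. The network parameters and $N$ are known in advance. Let $\Delta_N^{\rm loc}$ be $NR(\boldsymbol\mu)$ minus the supremum of $\mathbb E\sum_n r(\mathbf p^n)$ over local policies. Let $\Delta_N^{\rm off}=NR(\boldsymbol\mu)-\mathbb E\,\mathrm{OPT}_N(\mathbf E)$.

*Theorem 2: Under these assumptions, with $Z_N=\sqrt{\Delta_N\log N}+\log N$,*

$$\Delta_N-CZ_N\le\Delta_N^{\rm off}\le\Delta_N^{\rm loc}\le\Delta_N+CZ_N.$$

*In particular, $\Delta_N^{\rm loc}-\Delta_N^{\rm off}=O(N^{1/6}\sqrt{\log N})$ for every network. If $\Delta_N/\log N\to\infty$, then $\Delta_N^{\rm loc}\sim\Delta_N^{\rm off}\sim\Delta_N$.*

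*Proof:* See Appendix G. ∎

*Remark 1:* The proof converts any feasible schedule for constant arrivals, with loss $\Delta$, into a local policy with expected loss at most $\Delta+C(\sqrt{\Delta\log N}+\log N)$. It therefore applies to the explicit schedules of Appendices C and I, and to feasible schedules found numerically.

## VI. The Case of Strong Interference

Let $K=1$ and $T\ge2$, and absorb $\beta_t$ into $\alpha_t$. A node that transmits alone and consumes $x$ obtains the rate $f_t(x)=\log(1+h_{tt}(x-\alpha_t))$. Let $c_t^*$ maximize $f_t(x)/x$, and define the *load* $\Lambda=\sum_t\mu_t/c_t^*$.

*Proposition 1: If all cross gains exceed a threshold that depends on the other parameters, then the network is nondegenerate. Its depth is $1$ if $\Lambda\ge1$ and $\infty$ if $\Lambda<1$.*

*Proof:* See Appendix H. ∎

*Theorem 3: In the setting of Proposition 1, let the nodes have the same $f$, $\gamma$, and $\mu$, and put $\lambda=f'(\max\{T\mu,c^*\})$.*

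*(a) If $T\mu>c^*$, then*

$$\mathrm{OPT}_N(\boldsymbol\mu)=Nf(T\mu)-\tfrac32\big(\pi T(T-1)\lambda^2\gamma\mu\big)^{2/3}N^{1/3}+o(N^{1/3}).$$

*(b) If $T\mu<c^*$ and $\zeta>1$ solves $1+\zeta+\cdots+\zeta^{T-1}=c^*/\mu$, then*

$$\mathrm{OPT}_N(\boldsymbol\mu)=NT\mu\lambda-\frac{\lambda\gamma}{\log\zeta}\log N+o(\log N).$$

*Proof:* See Appendix I. ∎

Round robin attains both expansions. In (b), the turns shrink geometrically. In (a), there are $m=\Theta(N^{1/3})$ turns, and the $i$-th has length approximately proportional to $\sin^2(\pi i/m)$. The total stored energy then traces a cycloid. By Theorem 2, expansion (a) also holds in expectation for the random arrivals of Section V, both offline and with local policies.

*Remark 2:* The limit functional in (a) is the action of the radial Kepler problem, whose minimum is classical [13]. A similar balance between quadratic and switching costs appears in models of microstructure [14]. The optimality of geometric sequences in (b) parallels that in search games [15].

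## VII. Conclusion

With startup consumption, static channels, and constant mean harvests, time sharing remains correct to first order, and its error is controlled by the depth. For almost all harvesting rates, the error is at most logarithmic or exactly of order $N^{1/3}$. In the second case, under the arrival assumptions of Section V, neither foresight nor the exchange of battery states improves the leading term. For $\kappa=\infty$, we have proved a logarithmic lower bound only in the setting of Theorem 3(b). Fading channels and arbitrary products of step functions are not covered.

## Appendix

### A. Proof of Lemma 1

(a) We have $r(\mathbf p)\le R(\mathbf c(\mathbf p))\le R(\boldsymbol\mu)-\boldsymbol\lambda\cdot\mathbf d(\mathbf p)$, so $\sigma\ge0$. Each node alone can make $r$ arbitrarily large, which forces $\lambda_t>0$. The last bound follows because $r$ grows logarithmically.

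(b) Suppose $\sigma(\mathbf p^i)/(1+|\mathbf p^i|)\to0$. By (a), the sequence is bounded. Pass to a subsequence that converges to some $\mathbf q$ and has a constant vector $\mathbf f$ of circuit consumptions. The circuit consumptions $\mathbf f'$ of $\mathbf q$ satisfy $\mathbf f'\preceq\mathbf f$, and

$$0=\lim_i\sigma(\mathbf p^i)=\sigma(\mathbf q)+\boldsymbol\lambda\cdot(\mathbf f-\mathbf f').$$

Hence $\mathbf q$ is a mode and $\mathbf f'=\mathbf f$. The patterns agree because $\alpha_t>0$. This proves (b) by contradiction.

(c) The same argument, applied to a sequence of modes, proves compactness. Every mixture admissible for $R(\boldsymbol\mu)$ falls short of $R(\boldsymbol\mu)$ by

$$\sum_i\theta_i\sigma(\mathbf q^i)+\boldsymbol\lambda\cdot\sum_i\theta_i\mathbf d(\mathbf q^i).$$

Along a maximizing sequence, the mean slack and the mean drift therefore tend to zero. By (b), modes exist and $\operatorname{dist}(\mathbf d(\mathbf p),\mathcal D([T]))\le\epsilon+C'_\epsilon\sigma(\mathbf p)$. Averaging gives $\mathbf 0\in\mathcal D([T])$.

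A zero-drift mixture of modes attains $R(\boldsymbol\mu)$, so its atoms are modes for every supergradient. Since $\mu_t>0$, some atom $\mathbf q$ has a coordinate $q_t(k)>0$. Minimality of the slack then forces $\lambda_t=\partial r(\mathbf q)/\partial p_t(k)$.

### B. Proof of Lemmas 2 and 3

*Lemma 2.* Let $\eta=\frac12\min_t\lambda_t\alpha_t$. Call a slot *good* if its slack is at most $\eta$. Powers are bounded in good slots, and $1+|\mathbf p|\le C\sigma(\mathbf p)$ in the others.

Switching off an active node $t$ cannot reduce the other rates. In a good slot it leaves slack at most $\eta+r_t(\mathbf p)-2\eta$, so $r_t(\mathbf p)\ge\eta$. Each active node therefore has a subcarrier with power at least a constant $2p_0>0$.

Add $w_t\in[-p_0,p_0]$ to this subcarrier. The supports do not change, so the slack is a nonnegative function of $\mathbf w$ with bounded Hessian. Taking a descent step of size $p_0\sqrt{\sigma(\mathbf p)/\eta}$ shows that its partial derivatives at zero have magnitude at most $C\sqrt{\sigma(\mathbf p)}$. Hence the new slack is at most

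$$\sigma(\mathbf p)+C\sqrt{\sigma(\mathbf p)}\,|\mathbf w|+C|\mathbf w|^2.\tag{2}$$

Take $\delta\le\min_t\mu_t/2$ and fix a node $t$. Let $X(n)$ be its cumulative expenditure under $\mathbf P$, and let $A,A'$ be its two cumulative arrival sequences. Put $\varepsilon_i=a'_t(i)-a_t(i)$ and

$$\iota(n)=\max\{0\le i\le N:A(i)\le X(n)\}.$$

Assign to slot $n$ the indices in $(\iota(n-1),\iota(n)]$. There are none if the node is off, and at most $1+2(X(n)-X(n-1))/\mu_t$ otherwise.

In a good slot, let $w_t$ be the sum of $\varepsilon_i$ over the assigned indices. Their number is bounded, so $|w_t|\le p_0$ if $\delta$ is small. Leave the other slots unchanged. This defines $\mathbf P'$.

By (1), $\sum_n\sigma(\mathbf p^n)+|\mathbf B(N)|\le C(\Delta+Q)$. Also, the sum of $|\mathbf w|^2$ over all slots is at most $CQ$. By (2) and Cauchy–Schwarz, the total slack grows by at most $CZ$. The startups are unchanged.

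An index is unused if it is assigned to a slot that is not good, or if it exceeds $\iota(N)$. There are at most $C(\Delta+Q)$ unused indices, so the sum of their $|\varepsilon_i|$ is at most $CZ$. The final battery level changes by the sum of the unused $\varepsilon_i$. This proves the loss bound.

For the deficit, note that $X(n)\le A(\iota(n))+CQ$ and $\iota(n)\le n+CQ$. The new cumulative expenditure is therefore at most

$$X(n)+A'(\iota(n))-A(\iota(n))+CZ\le A'(n)+CZ.$$

If $\rho(\mathbf P,\mathbf a)=0$, then $\iota(n)\le n$, which gives causality.

*Lemma 3.* When node $t$ cannot pay for its intended slot, it begins an *outage*. It stays off until the running consumption skipped during this outage reaches $2\gamma_t$, and then returns to the schedule. Each outage causes at most one extra startup.

Let $G$ be the total running consumption skipped so far. Between outages, the net saving, including the extra startups, is at least $G/2$. A new outage can therefore begin only if $G<2\rho$. Thus all skipped slots but the last have total consumption at most $2\rho+2\gamma_t$, and node $t$ loses at most $C(\rho+1)$ in them. In the last one its power is at most $CN+\rho$, so it loses at most $C(\log N+\rho)$. Skipping never reduces another node's rate.

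### C. Proof of Theorem 1(a)

*1) A closed battery path:* Let $\kappa<\infty$. For $1\le i<\kappa$, convexity provides $\mathbf v_i\succeq\mathbf 0$ with support $J_i$ and $\pm\mathbf v_i\in\mathcal D(J_{i-1})$. Put $\mathbf v_\kappa=\mathbf 0\in\mathcal D(J_{\kappa-1})$. Fix a representation of each $\pm\mathbf v_i$ as a finite convex combination of points of the sets $\mathcal D_S\cap\mathbb R^{J_{i-1}}$.

Given a duration $L$ and an integer $m\ge1$, start at $\mathbf 0$ and move with the successive velocities

$$\mathbf v_1,\ldots,\mathbf v_{\kappa-1},\mathbf v_\kappa,-\mathbf v_{\kappa-1},\ldots,-\mathbf v_1.$$

A leg with index $i$ lasts $L_i=L_1m^{i-1}$, where $L_1\le L/m^{\kappa-1}$ is chosen to make the total duration $L$. The path ends at $\mathbf 0$.

Split each leg into $C_0m$ equal rounds. In each round, run through the velocities of the fixed convex combination for their shares of the time. On a leg with index $i$, the new path deviates from the old one by at most $CL_i/(C_0m)$, and only in the coordinates $J_{i-1}$.

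For $i\ge2$, the old path is $\succeq L_{i-1}\mathbf v_{i-1}$ on that leg. The new path is therefore nonnegative there if the integer $C_0$ is large. For $i=1$, its coordinates are at least $-CL/m^\kappa$. We have obtained a closed path with $O(m)$ pieces, each with velocity in some $\mathcal D_S$, whose coordinates stay above $-CL/m^\kappa$.

*2) Filling the horizon:* Put $\nu=1/(2\kappa+1)$. Cut $[0,N]$ at $N2^{-j}$ and $N-N2^{-j}$ for $1\le j\le\lfloor\log_2N\rfloor$. On an interval of length $L$, use the closed path with $m=\lceil L^\nu\rceil$. The resulting path $\mathbf y$ has $O(N^\nu)$ pieces and vanishes at $0$ and $N$. Since $1-\kappa\nu=(1+\nu)/2$,

$$y_t(s)\ge-C_1\big(1+\min\{s,N-s\}\big)^{(1+\nu)/2}.$$

*3) Discretization:* Round the endpoints of the pieces to integers. Each of the finitely many velocities is the mean drift of a fixed finite mixture of modes with a common pattern. Within a piece, always use the mode that is furthest behind its share. This is sum-up rounding [16], and it keeps each count within a constant of its share. The schedule has zero slack and $O(N^\nu)$ startups. Under constant arrivals, $\mathbf B(n)=\mathbf y(n)+O(N^\nu)$.

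*4) Removing the deficit:* Let

$$x(n)=C_1\big[(n_0+\min\{n,N-n\})^{(1+\nu)/2}-n_0^{(1+\nu)/2}\big],$$

and consider the fictitious arrivals $a_t(n)=\mu_t+x(n)-x(n-1)$. For a large constant $n_0$, they are within $\delta$ of $\mu_t$. Moreover, $\sum_n|\mathbf a(n)-\boldsymbol\mu|^2=O(N^\nu)$. Under $\mathbf a$, the loss and the deficit are $O(N^\nu)$. Lemma 2 with $\mathbf a'=\boldsymbol\mu$, followed by Lemma 3, gives $\Delta_N=O(N^\nu)$.

*5) Infinite depth:* The sets $J_i$ stabilize at some $J$, and there is $\mathbf v\succeq\mathbf 0$ with support $J$ and $\pm\mathbf v\in\mathcal D(J)$. Apply Step 1 with $L=N$, $m=2$, and $\lceil\log_2N\rceil$ levels. Use $\mathbf v$ at every level but the last, and take all representations in $\mathcal D(J)$. The path has $O(\log N)$ pieces and stays above $-C$. Step 3 and Lemma 3 give $\Delta_N=O(\log N)$.

### D. Proof of Theorem 1(b)

We use Hoffman's bound [17]: for finitely many polyhedral cones $\mathcal A_j$, there is $C$ such that $\operatorname{dist}(\mathbf z,\bigcap_j\mathcal A_j)\le C\sum_j\operatorname{dist}(\mathbf z,\mathcal A_j)$ for all $\mathbf z$.

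Let $\mathcal K_S=\{\mathbf 0\}\cup\{(\ell,\ell\mathbf v):\ell\ge0,\ \mathbf v\in\mathcal D_S\}$, and define $\mathcal K(J)$ from $\mathcal D(J)$ in the same way. For every network, Lemma 1(b) gives

$$\operatorname{dist}\big((1,\mathbf d(\mathbf p)),\mathcal K_{S(\mathbf p)}\big)\le\epsilon+C_\epsilon\sigma(\mathbf p).\tag{3}$$

For a nondegenerate network, the cones are polyhedral, and the right side can be replaced by $C(\sqrt{\sigma(\mathbf p)}+\sigma(\mathbf p))$.

Take a feasible schedule with loss at most $\Delta=\Delta_N+1\le CN$. By (1), its total slack, number of startups, and final battery levels are $O(\Delta)$. Split it into maximal *segments* of constant pattern. There are $O(\Delta)$ segments, since every shutdown follows a startup.

Let segment $j$ have pattern $S_j$, and let $\mathbf z_j$ consist of its length and its battery increment. Put $x_i=\Delta^{i-1}\sqrt{N\Delta}$. By Cauchy–Schwarz,

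$$\sum_j\operatorname{dist}(\mathbf z_j,\mathcal K_{S_j})\le Cx_1.$$

We prove by induction on $0\le i\le\kappa$ that, at all segment endpoints $n$,

$$B_t(n)\le Cx_i\qquad\text{for }t\notin J_i.\tag{4}$$

This is vacuous for $i=0$. If it holds for $i$, then each $\mathbf z_j$ is within $Cx_i$ of $\mathbb R\times\mathbb R^{J_i}$. Since $\mathcal K_S\cap(\mathbb R\times\mathbb R^{J_i})\subseteq\mathcal K(J_i)$, Hoffman's bound yields

$$\sum_j\operatorname{dist}(\mathbf z_j,\mathcal K(J_i))\le C(x_1+\Delta x_i)\le Cx_{i+1}.\tag{5}$$

Suppose $i<\kappa$. Sum separately over the segments before and after an endpoint $n$, and use $|\mathbf B(N)|\le C\Delta$. Both $\mathbf B(n)$ and $-\mathbf B(n)$ are then within $Cx_{i+1}$ of $\mathcal A=\operatorname{cone}\mathcal D(J_i)$. Also, $\mathbf B(n)\succeq\mathbf 0$. Because $\mathcal D(J_i)$ is convex and contains $\mathbf 0$,

$$\mathbb R_+^T\cap\mathcal A\cap(-\mathcal A)\subseteq\mathbb R^{J_{i+1}}.$$

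A second application of Hoffman's bound gives (4) for $i+1$.

Finally, (5) with $i=\kappa$ puts $(N,\mathbf 0)$ within $Cx_{\kappa+1}$ of $\mathcal K(J_\kappa)$. This closed cone does not contain $(1,\mathbf 0)$. Hence $N\le C\Delta^\kappa\sqrt{N\Delta}$, that is, $\Delta\ge cN^{1/(2\kappa+1)}$.

### E. Proof of Theorem 1(c)

*1) The exceptional set:* The real exponential field is o-minimal [18]. By smooth cell decomposition [19, Ch. 7], any function on an open set that is first-order definable in this field is $C^2$ outside a relatively closed null set.

By Carathéodory's theorem, all mixtures and convex hulls above need only boundedly many atoms. Hence $R$, the unique price vector, the sets $\mathcal D_S$, the set $J_1$, and $\kappa$ are definable in terms of $\boldsymbol\mu$. Outside a closed null set, $R$ is therefore $C^2$, and $J_1$, $\kappa$, and the rank of $\nabla^2R$ are locally constant. Fix such a $\boldsymbol\mu$.

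For $\mathbf v\preceq\boldsymbol\mu$, define the nonnegative convex function

$$F(\mathbf v)=R(\boldsymbol\mu)-\boldsymbol\lambda\cdot\mathbf v-R(\boldsymbol\mu-\mathbf v).$$

Mixing modes shows that $F=0$ on $\mathcal D(J_0)$. Conversely, let $\mathbf v$ be small with $F(\mathbf v)=0$. Then $\boldsymbol\lambda$ is also the price vector at $\boldsymbol\mu-\mathbf v$. The slack function is the same there, and each $\mathcal D_S$ becomes $\mathcal D_S-\mathbf v$. Lemma 1(c) at that point gives $\mathbf v\in\mathcal D(J_0)$.

*2) The depth is $1$ or $\infty$:* Suppose $\kappa\ge2$. Choose a small $\mathbf v\succeq\mathbf 0$ with support $J_1$ and $\pm\mathbf v\in\mathcal D(J_0)$. At $\boldsymbol\mu\mp\mathbf v$, the set $J_1$ is unchanged and the depth is at least two. Since $\mathbf v\in\mathbb R^{J_1}$, this means $\mathbf 0\in\mathcal D(J_1)\mp\mathbf v$. Thus $J_2=J_1$ and $\kappa=\infty$.

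*3) A bound on the batteries:* Let $V=\ker\nabla^2F(\mathbf 0)$. By the constant rank theorem, the zeros of $\nabla F$ near $\mathbf 0$ form a $C^1$ manifold with tangent space $V$ at $\mathbf 0$. They are also the zeros of $F$, which form a convex set. They therefore form a neighborhood of $\mathbf 0$ in $V$.

Step 1 now gives $V\cap\mathbb R_+^T\subseteq\mathbb R^{J_1}$. Taylor's formula around the orthogonal projection of $\mathbf v$ on $V$ gives $F(\mathbf v)\ge c\operatorname{dist}(\mathbf v,V)^2$ for small $\mathbf v$.

Take a feasible schedule with loss at most $\Delta=\Delta_N+1$, and let $\mathbf y=\sum_{i\le n}\mathbf d(\mathbf p^i)$. Then $\mathbf 0\preceq\mathbf B(n)\preceq\mathbf y\preceq n\boldsymbol\mu$. The definition of $R$ gives $nF(\mathbf y/n)\le\sum_{i\le n}\sigma(\mathbf p^i)\le\Delta$. By convexity, $F(\epsilon\mathbf y/N)\le\epsilon\Delta/N$ for a small fixed $\epsilon$. Hence $\operatorname{dist}(\mathbf y,V)\le C\sqrt{N\Delta}$, and Hoffman's bound gives

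$$B_t(n)\le C\sqrt{N\Delta}\qquad\text{for }t\notin J_1.\tag{6}$$

*4) The converse for $\kappa=1$:* The compact convex set $\mathcal D(J_1)$, possibly empty, excludes $\mathbf 0$. Choose $\boldsymbol\omega$ with $\boldsymbol\omega\cdot\mathbf v\ge3$ on it. Let $\Pi$ project onto the coordinates outside $J_1$.

On the compact subset of $\bigcup_S\mathcal D_S$ where $\boldsymbol\omega\cdot\mathbf v\le2$, the norm $|\Pi\mathbf v|$ is bounded away from zero. For large $C_2$, the Lipschitz function

$$\Psi(\ell,\mathbf y)=\boldsymbol\omega\cdot\mathbf y+C_2|\Pi\mathbf y|-2\ell$$

is thus nonnegative on every $\mathcal K_S$. With the segments of Appendix D, inequality (3) for small $\epsilon$ gives $\sum_j\Psi(\mathbf z_j)\ge-N-C\Delta$. On the other hand, (6) gives $\sum_j\Psi(\mathbf z_j)\le C\Delta\sqrt{N\Delta}-2N$. Therefore $\Delta\ge cN^{1/3}$.

### F. Proof of Theorem 1(d)

Form groups $G_1,\ldots,G_{\kappa-1}$ of three nodes and a group $G_\kappa$ of two. Each node in a triple *owns* a separate subcarrier. The two nodes of $G_\kappa$ own a common one. A node may *borrow* the other subcarriers of its own triple, and those of the preceding group.

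Direct gains are $e^2$ on the owned subcarrier, $e$ on those that may be borrowed, and zero elsewhere. On each subcarrier, the cross gains from an owner equal one, and all others vanish. Let

$$\beta_t=e^{-1},\qquad\alpha_t=1+e^{-2}-e^{-1},\qquad\gamma_t=1,$$

with $\mu_t=2$ in the triples and $\mu_t=1$ in the pair.

For $h>1$, we have $\max_p[\log(1+hp)-p]=\log h-1+1/h$. Hence $r_t(\mathbf p)\le c_t(\mathbf p)$. Equality holds for all $t$ exactly in the following configurations:

- Each active node uses its own subcarrier at power $1-e^{-2}$, which consumes $2$ in total.
- It may also borrow subcarriers whose owners are off, at power $1-e^{-1}$. Each consumes $1$.
- At most one node of $G_\kappa$ is on.

Fix $0\le j<\kappa$ and consider this mixture. Groups $G_1,\ldots,G_j$ are fully on. In each later triple, a uniformly chosen node is off and the other two borrow its subcarrier. One uniformly chosen node of $G_\kappa$ is on.

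Its mean consumption is $\boldsymbol\mu$. Hence all prices equal one, $\sigma=\sum_t(c_t-r_t)$, and the configurations above are the modes. The network is nondegenerate, because the interference-free rates are locally strongly concave and every additional active subcarrier costs $\beta_t>0$.

We show by induction that $J_j=\bigcup_{i>j}G_i$. Assume this for some $j<\kappa$. The mixture shows that $\mathbf 0\in\mathcal D(J_j)$.

Let every active node of each $G_i$, $i\ge j+2$, also borrow the free subcarrier of $G_{i-1}$. The mean drift becomes $-\mathbf v$, where $\mathbf 0\preceq\mathbf v\preceq\boldsymbol\mu$ has support $\bigcup_{i\ge j+2}G_i$. If instead each node $t$ in the original mixture is switched off with probability $v_t/\mu_t$, the mean drift is $\mathbf v$. All modes used have drift in $\mathbb R^{J_j}$. Thus $J_{j+1}\supseteq\operatorname{supp}\mathbf v$.

Conversely, if $\mathcal D_S$ meets $\mathbb R^{J_j}$, then $S$ contains $G_1,\ldots,G_j$, since a node that is off has positive drift. Group $G_{j+1}$ then cannot borrow from a preceding group, so it consumes at most its total harvest. Hence $\sum_{t\in G_{j+1}}w_t\ge0$ for all $\mathbf w\in\mathcal D(J_j)$. This excludes $G_{j+1}$ from $J_{j+1}$ and completes the induction.

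Finally, $J_\kappa=\emptyset$ and no mode has all nodes on. Therefore $\mathbf 0\notin\mathcal D(J_\kappa)$.

### G. Proof of Theorem 2

We first smooth the arrivals. The rule combines a logarithmic barrier with the familiar idea of spreading a surplus over the remaining time, which also underlies logarithmic regret bounds for online knapsack problems [20].

*Lemma 4: Let $\xi_1,\ldots,\xi_N$ be independent and centered, with $|\xi_n|\le b$. There are $\varepsilon_n\in[-\delta,\delta]$, depending only on $\xi_1,\ldots,\xi_{n-1}$, such that $W_n=\sum_{i\le n}(\xi_i-\varepsilon_i)$ satisfies*

$$\mathbb E\Big[\sum_n\varepsilon_n^2+\max_nW_n^-+|W_N|\Big]\le C\log N.$$

*Proof:* We may ignore the range constraint, since clipping the $\varepsilon_n$ afterwards changes each $W_n$ by at most $\sum_i\varepsilon_i^2/\delta$. Put $b'=b+\delta$, $\chi=36b'^2$, and $m_n=N-n+1$. Use

$$\varepsilon_{n+1}=x_n-y_n,\qquad x_n=\frac{2W_n^+}{m_n},\qquad y_n=\frac{\chi}{\chi/\delta+W_n^+}\le\delta.$$

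Then $W_{n+1}\le(1-2/m_n)W_n^++y_n+\xi_{n+1}$. By induction, $W_n\le b'm_n$, so $|W_{n+1}-W_n|\le3b'$ and $W_N\le b'$. The same inequality gives

$$\mathbb E(W_{n+1}^+)^2\le(1-2/m_n)\,\mathbb E(W_n^+)^2+2\chi+b'^2.$$

Hence $\mathbb E(W_n^+)^2\le Cm_n$ and $\mathbb E\sum_nx_n^2\le C\log N$.

Let $\psi(0)=0$ and $\psi'(w)=-\chi/(\chi/\delta+w^+)$. Within distance $3b'$ of $W_n$, we have $\psi''\le4y_n^2/\chi$ almost everywhere. The conditional mean of $\psi(W_{n+1})-\psi(W_n)$ is therefore at most

$$x_ny_n-y_n^2+18b'^2y_n^2/\chi\le2\chi/m_n-y_n^2/2.$$

Since $\psi(W_N)\ge-\delta b'$, summation gives $\mathbb E\sum_ny_n^2\le C\log N$.

While $W_n<0$, its increments are $\xi_{n+1}+\delta$. Thus $\max_nW_n^->3b'+z$ requires an interval, of some length $\ell$, on which $\sum\xi_i\le-z-\delta\ell$. By Hoeffding's inequality and a union bound, this has probability at most $N^2e^{-2\delta z/b^2}$. Integration over $z$ completes the proof. ∎

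*Upper bound.* Let $\mathbf P$ be feasible for constant arrivals, with loss $\Delta$. Each node applies Lemma 4 to $E_t(n)-\mu_t$ and sets $a'_t(n)=\mu_t+\varepsilon_{t,n}$. Let $Q$ be one plus a sufficiently large constant times the sum, over the nodes, of the bracket in Lemma 4. Then $\mathbb EQ\le C\log N$.

Apply Lemma 2 with $\mathbf a=\boldsymbol\mu$. Replacing $\mathbf a'$ by $\mathbf E$ adds $W_{t,n}$ to the battery levels, so it increases the loss and the deficit by at most $CQ$. Lemma 3 now gives a local policy with loss at most $\Delta+C(\sqrt{\Delta Q}+Q+\log N)$. Take expectations in (1) and let $\Delta\downarrow\Delta_N$.

*Lower bound.* Apply Lemma 4 to $\mu_t-E_t(n)$, define $Q$ as before, and put $a_t(n)=\mu_t-\varepsilon_{t,n}$. A schedule feasible for $\mathbf E$, with loss $L\ge0$, has deficit at most $Q$ and loss at most $L+CQ$ under $\mathbf a$. Lemma 2 with $\mathbf a'=\boldsymbol\mu$ and Lemma 3 give, for every realization,

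$$\Delta_N\le L+C(\sqrt{LQ}+Q+\log N).$$

The infimum of $L$ has expectation $\Delta_N^{\rm off}$. By Cauchy–Schwarz,

$$\Delta_N\le\Delta_N^{\rm off}+C\Big(\sqrt{\Delta_N^{\rm off}\log N}+\log N\Big).$$

This proves the lower bound when $\Delta_N^{\rm off}\le\Delta_N$, and otherwise it is trivial. The middle inequality holds because local policies are feasible. The remaining claims follow from these bounds and Theorem 1(a).

### H. Proof of Proposition 1

The function $f_t(x)-xf_t'(x)$ increases strictly from a negative value to infinity. Let $\bar c_t(g)$ be the point where it equals $g\ge0$, so that $\bar c_t(0)=c_t^*$. Take $g=0$ if $\Lambda\le1$. Otherwise choose $g>0$ with $\sum_t\mu_t/\bar c_t(g)=1$. Put $\lambda_t=f_t'(\bar c_t)$.

The upper semicontinuous function $r-\boldsymbol\lambda\cdot\mathbf c$ tends to $-\infty$ at infinity, so it has a maximizer. There, each active node satisfies $r_t\ge\lambda_t(p_t+\alpha_t)$, since otherwise switching it off would be better. This confines $p_t$ to a compact subset of $(0,\infty)$ that does not depend on the cross gains. If two nodes are active and the cross gains are large, then $r_t<\lambda_t\alpha_t$, a contradiction.

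The maximum is therefore $g$. It is attained exactly by a single node $t$ consuming $\bar c_t$ and, if $g=0$, by silence. The mixture with weights $\mu_t/\bar c_t$, completed by silence, consumes $\boldsymbol\mu$. Hence $R(\boldsymbol\mu)=g+\boldsymbol\lambda\cdot\boldsymbol\mu$, the price vector is $\boldsymbol\lambda$, and these maximizers are the modes. Nondegeneracy follows from $f_t''<0$ and $\alpha_t>0$.

If $\Lambda\ge1$, every mode satisfies $\sum_td_t/\bar c_t\ge0$, so $J_1=\emptyset$. No mode has all nodes on, so $\kappa=1$. If $\Lambda<1$, both $\boldsymbol\mu$ and $(1-1/\Lambda)\boldsymbol\mu$ belong to $\mathcal D(J_0)$. Then $J_1=J_0$ and $\kappa=\infty$.

### I. Proof of Theorem 3

Appendix H gives the first-order terms and the common price $\lambda$. Put $\Gamma=T(T-1)/2$.

*1) A storage inequality:* Take a feasible schedule with loss at most $\Delta=\Delta_N+1$, and let $Y(n)=\sum_tB_t(n)$. Call a slot *regular* if exactly one node is on. By (1) and Lemma 1(b), startups and nonregular slots consume $O(\Delta)$ energy in total. In case (a), the number of nonregular slots is also $O(\Delta)$.

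Split the list of regular slots into maximal *turns* of a single node. Let them end at $n_1<\cdots<n_m$, with $n_i=0$ for $i\le0$. Each turn requires a separate startup.

At most $j$ nodes have a regular slot in $(n_{i-j},n_i]$. Choosing in decreasing order of $j$, we find distinct nodes $t_1,\ldots,t_{T-1}$ such that $t_j$ has none. Their harvests remain stored, up to $O(\Delta)$. Therefore

$$Y(n_i)\ge\mu\sum_{j=1}^{T-1}(n_i-n_{i-j})-C\Delta.\tag{7}$$

*2) Converse for (a):* Here $\Delta=O(N^{1/3})$. A regular slot with running consumption $T\mu-z$ has the convex slack

$$\varphi(z)=-\log(1-\lambda z)-\lambda z,$$

which equals $\tfrac12\lambda^2z^2+O(|z|^3)$ near zero. Also, $|z|\le C(\sqrt{\varphi(z)}+\varphi(z))$.

Put $y_N(s)=N^{-2/3}Y(\lfloor sN\rfloor)$. Cauchy–Schwarz gives $|y_N(s)-y_N(s')|\le C\sqrt{|s-s'|}+o(1)$. Along a subsequence attaining $\liminf\Delta_N/N^{1/3}$, we may assume that $y_N$ converges uniformly to a continuous $y\ge0$ with $y(0)=y(1)=0$.

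Fix an interval $I\subseteq[0,1]$ of length $|I|$. Let $d_I$ and $y_I$ be the increment and the maximum of $y$ on it. By Jensen's inequality, the slots in $NI$ have total slack at least

$$\Big(\frac{\lambda^2d_I^2}{2|I|}-o(1)\Big)N^{1/3}.$$

Let $m_I$ turns end in $NI$. We have $n_i-n_{i-1}=O(N^{2/3})$ by (7), and $N-n_m=O(\Delta)$. Summing (7) over these turns gives

$$m_I\,(y_I+o(1))\ge(\mu\Gamma|I|-o(1))N^{1/3}.$$

Each turn contributes $\lambda\gamma$ to (1). Sum over a dyadic partition and then refine it. The bounded quadratic sums show that $y$ is absolutely continuous with $y'\in L^2$. With $A=\lambda\gamma\mu\Gamma$, we obtain

$$\liminf_N\frac{\Delta_N}{N^{1/3}}\ge\int_0^1\Big(\frac{\lambda^2y'^2}{2}+\frac Ay\Big)ds.$$

Let $\bar y=\max y$. The integrand is at least $A/\bar y+\lambda|y'|\sqrt{2A(1/y-1/\bar y)}$. The path goes from $0$ to $\bar y$ and back, and $\int_0^{\bar y}\sqrt{1/x-1/\bar y}\,dx=\frac\pi2\sqrt{\bar y}$. The integral is therefore at least

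$$A/\bar y+\pi\lambda\sqrt{2A\bar y}\ge\tfrac32(2\pi\lambda A)^{2/3},$$

which is the claimed constant.

*3) Achievability for (a):* Let $m=\lceil(4\pi^2\lambda\mu^2\Gamma^2N/\gamma)^{1/3}\rceil$ and

$$g(x)=N\Big(\frac xm-\frac{\sin(2\pi x/m)}{2\pi}\Big),\qquad n_i=\lfloor g(i)\rfloor,\qquad\ell_i=n_i-n_{i-1}.$$

Fix a large constant $i_0$. For $i_0\le i\le m-i_0$, give the slots $(n_{i-1},n_i]$ to node $i$ modulo $T$. It spends $\mu(n_i-n_{i-T})$, including its startup, at constant power. All nodes are off in the remaining $O(1)$ slots.

The battery covers the startup and then varies linearly to a nonnegative value, so the schedule is feasible. The final battery levels are $O(1)$.

With $j=\min\{i,m-i\}$, we have $g'(i)=\Theta(j^2)$, $g''(i)=O(j)$, and $g'''=O(1)$. The running consumption in turn $i$ is $T\mu-z_i$, where

$$\ell_iz_i=\mu\sum_{s=1}^{T-1}(\ell_i-\ell_{i-s})+\gamma=\mu\Gamma g''(i)+O(1).$$

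The turn has slack $\frac12(\lambda\mu\Gamma)^2g''(i)^2/g'(i)+O(1/j)$, and $g''(i)^2/g'(i)=8\pi^2Nm^{-3}\cos^2(\pi i/m)$. The total loss is

$$\frac{2(\pi\lambda\mu\Gamma)^2N}{m^2}+\lambda\gamma m+O(\log N)=\tfrac32(2\pi\lambda A)^{2/3}N^{1/3}+O(\log N).$$

*4) Converse for (b):* Return to the turns of Step 1, now with $\Delta=O(\log N)$. Fix $\epsilon>0$ and put $\tau_i=N-n_i$. A regular slot consumes at most $c^*+\epsilon+C_\epsilon\sigma$. All but $O(\Delta)$ of the energy $Y(n_i)+T\mu\tau_i$ is spent in later regular slots. With (7), this gives

$$\mu\sum_{j=0}^{T-1}\tau_{i-j}\le(c^*+\epsilon)\tau_i+C_\epsilon\Delta.$$

Let $\zeta_\epsilon>1$ solve $\sum_{j<T}\zeta_\epsilon^j=(c^*+\epsilon)/\mu$. Since $c^*>T\mu$, the numbers $x_i=\tau_i+C'_\epsilon\Delta$, for large $C'_\epsilon$, satisfy

$$\sum_{j=0}^{T-1}(x_{i-j}-\zeta_\epsilon^jx_i)\le0,\qquad1\le i\le m.\tag{8}$$

Factor $\sum_{j<T}(z^j-\zeta_\epsilon^j)=(z-\zeta_\epsilon)\sum_{j\le T-2}b_jz^j$, where all $b_j>0$. For $U_i=\sum_jb_jx_{i-j}$, inequality (8) reads $U_{i-1}\le\zeta_\epsilon U_i$.

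We have $U_0\ge cN$. No regular slot follows $n_m$, so $\tau_m=O(\Delta)$, and (8) gives $U_m=O(\Delta)$. Hence $m\ge(1-o(1))\log N/\log\zeta_\epsilon$. Use $\Delta\ge\lambda\gamma m$ and let $\epsilon\to0$.

*5) Achievability for (b):* Let $n_i=\lfloor N(1-\zeta^{-i})\rfloor$ for $i\ge0$, and $n_i=0$ for $i<0$. Use the turns $i\ge1$ for which $N\zeta^{-i}$ exceeds a large constant. Turn $i$ ends at $n_i$ and belongs to node $i$ modulo $T$. That node spends $\mu(n_i-n_{i-T})$ as in Step 3.

The equation for $\zeta$ gives $\mu(n_i-n_{i-T})\le c^*(n_i-n_{i-1})+O(1)$. We can therefore choose the length of the turn to satisfy

$$\ell_i\le n_i-n_{i-1},\qquad\ell_i=\mu(n_i-n_{i-T})/c^*+O(1).$$

Feasibility follows as in Step 3. The running consumption is $c^*+O(1/\ell_i)$, so the total slack is $\sum_iO(1/\ell_i)=O(1)$. Silent slots have zero slack, and the final battery levels are $O(1)$. The loss is thus $\lambda\gamma\log N/\log\zeta+O(1)$.

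## References

[1] M. Gregori, M. Payaró, and D. P. Palomar, "Sum-rate maximization for energy harvesting nodes with a generalized power consumption model," *IEEE Trans. Wireless Commun.*, vol. 15, no. 8, 2016.

[2] W. Yu and R. Lui, "Dual methods for nonconvex spectrum optimization of multicarrier systems," *IEEE Trans. Commun.*, vol. 54, no. 7, 2006.

[3] Z.-Q. Luo and S. Zhang, "Dynamic spectrum management: Complexity and duality," *IEEE J. Sel. Topics Signal Process.*, vol. 2, no. 1, 2008.

[4] K. Tutuncuoglu and A. Yener, "Sum-rate optimal power policies for energy harvesting transmitters in an interference channel," *J. Commun. Netw.*, vol. 14, no. 2, 2012.

[5] O. Orhan, D. Gündüz, and E. Erkip, "Throughput maximization for an energy harvesting communication system with processing cost," in *Proc. IEEE Inf. Theory Workshop*, 2012.

[6] J. Xu and R. Zhang, "Throughput optimal policies for energy harvesting wireless transmitters with non-ideal circuit power," *IEEE J. Sel. Areas Commun.*, vol. 32, no. 2, 2014.

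[7] M. Gregori and M. Payaró, "On the optimal resource allocation for a wireless energy harvesting node considering the circuitry power consumption," *IEEE Trans. Wireless Commun.*, vol. 13, no. 11, 2014.

[8] X. Liu and E. Erkip, "Transmission schemes for Gaussian interference channels with transmitter processing energy," arXiv:1301.1661, 2013.

[9] R. Srivastava and C. E. Koksal, "Basic performance limits and tradeoffs in energy-harvesting sensor nodes with finite data and energy storage," *IEEE/ACM Trans. Netw.*, vol. 21, no. 4, 2013.

[10] D. Shaviv and A. Özgür, "Universally near optimal online power control for energy harvesting nodes," *IEEE J. Sel. Areas Commun.*, vol. 34, no. 12, 2016.

[11] M. Caponigro, R. Ghezzi, B. Piccoli, and E. Trélat, "Regularization of chattering phenomena via bounded variation controls," *IEEE Trans. Autom. Control*, vol. 63, no. 7, 2018.

[12] J. F. Sturm, "Error bounds for linear matrix inequalities," *SIAM J. Optim.*, vol. 10, no. 4, 2000.

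[13] W. B. Gordon, "A minimizing property of Keplerian orbits," *Amer. J. Math.*, vol. 99, no. 5, 1977.

[14] S. Müller, "Singular perturbations as a selection criterion for periodic minimizing sequences," *Calc. Var. Partial Differ. Equ.*, vol. 1, 1993.

[15] S. Gal, *Search Games*. Academic Press, 1980.

[16] S. Sager, H. G. Bock, and M. Diehl, "The integer approximation error in mixed-integer optimal control," *Math. Program.*, vol. 133, 2012.

[17] A. J. Hoffman, "On approximate solutions of systems of linear inequalities," *J. Res. Nat. Bur. Standards*, vol. 49, no. 4, 1952.

[18] A. J. Wilkie, "Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function," *J. Amer. Math. Soc.*, vol. 9, no. 4, 1996.

[19] L. van den Dries, *Tame Topology and O-minimal Structures*. Cambridge Univ. Press, 1998.

[20] G. S. Lueker, "Average-case analysis of off-line and on-line knapsack problems," *J. Algorithms*, vol. 29, no. 2, 1998.
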